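# Minimax Estimation of Bandable Precision Matrices with Unbounded Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small entry of a precision matrix indicates weak dependence only if the variables involved have moderate variance. The minimax theory of bandable precision matrices ensures this by keeping the smallest eigenvalue away from zero. We drop that assumption and suppose only that every variance is at most $\kappa$. We determine the minimax spectral norm risk, up to powers of $\log n$, for every $\kappa$, every decay exponent $\alpha$ and every dimension $p\ge n^2$. Three new terms join the classical rate. In polynomial dimension, consistent estimation remains possible until $\kappa$ reaches $n^{2\alpha+1}$, a factor $n$ beyond the point where inverting blocks of any admissible width fails. Near this threshold the risk is $(\kappa/n^{2\alpha+1})^{2\alpha(3\alpha+1)/((\alpha+1)(4\alpha+1))}$. The optimal estimator uses windows containing far more variables than there are observations.

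## 1 Introduction

In a Gaussian model with ordered variables, bandability of the precision matrix $\Omega$ says that distant variables have small conditional interactions. This suggests estimating each part of $\Omega$ from nearby variables alone. However, many ordered models, such as random walks and their integrals, have variances that grow polynomially with the dimension. A small coefficient on such a variable can have a large effect.

For example, take two coordinates at distance $n$, independent of all the others, with

$$\Omega=\begin{pmatrix}1&a\\a&2a^2\end{pmatrix},\qquad \Omega^{-1}=\begin{pmatrix}2&-1/a\\-1/a&1/a^2\end{pmatrix},\qquad a\asymp n^{-\alpha}.$$

This matrix is bandable with exponent $\alpha$. With $n$ observations, no window that has an invertible sample covariance contains both coordinates. Inverting such a window, even of the true covariance, returns $1/2$ for an entry that equals $1$. We ask how accurately $\Omega$ can be estimated once the variances are this large or larger.

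**Past work:** Hu and Negahban [9] proved that the squared spectral norm risk is of order $n^{-2\alpha/(2\alpha+1)}+(\log p)/n$ when the spectrum of $\Omega$ is bounded above and below. They combined blockwise inversion with the tapering of Cai, Zhang and Zhou [4]. Liu and Ren [13] treated bandable Cholesky factors, also with bounded spectrum.

The closest result for ill-conditioned matrices is that of Chen and Sanz-Alonso [5, Theorem 2.8]. They assume exponential decay, so that windows of logarithmic width in $n$ and the condition number suffice. The papers [11, 14] recover exactly sparse graphs without a condition number bound.

Precision entries can be estimated through residual variances in regression [17]. Over an $\ell_1$ ball of radius $R$, Lasso-type estimators of a residual variance have error $R\sqrt{(\log p)/n}$ [18, 20]. Quadratic estimators are available when the design covariance is known [7, 19]. Lower bounds for unknown covariance and dense coefficients appear in [12, 19].

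**Our contributions:** Let $\mathcal R(\kappa)$ be the minimax squared spectral norm risk over the class (2) below, and put

$$t=\kappa/n^{2\alpha+1}.$$

**Theorem 1.1.** *For all $p\ge n^2$ and $\kappa\ge2$, up to factors bounded by a power of $\log n$, the risk $\mathcal R(\kappa)$ equals the minimum of $1$ and*

$$n^{-\frac{2\alpha}{2\alpha+1}}+\frac{\log p}{n}+\Big(\frac{t}{n^{2\alpha}}\Big)^{\frac{2\alpha}{(2\alpha+1)^2}}+\Big(t\Big(\frac{\log p}{n}\Big)^{2\alpha}\Big)^{\frac{2\alpha}{4\alpha^2+2\alpha+1}}+t^{\frac{2\alpha(3\alpha+1)}{(\alpha+1)(4\alpha+1)}}. \tag{1}$$

For polynomial $p$ and $\kappa=n^\gamma$ there are four phases. Write $\gamma_*=2\alpha+\frac{\alpha(2\alpha+1)}{6\alpha^2+6\alpha+1}$.

| Range | Dominant term of (1) | Risk for $\alpha=1$ |
|---|---|---|
| $\gamma\le2\alpha$ | first | $n^{-2/3}$ |
| $2\alpha\le\gamma\le\gamma_*$ | third | $n^{-2(5-\gamma)/9}$ |
| $\gamma_*\le\gamma\le2\alpha+1$ | fifth | $n^{-4(3-\gamma)/5}$ |
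| $\gamma\ge2\alpha+1$ | risk saturates | $1$ |

The upper bound corrects the Lasso by a quadratic form that does not require the design covariance. The lower bound in the third phase couples two groups of variables at different distances, and hides a sign in a long chain of latent factors.

Section 2 defines the model and the estimator. Section 3 proves the two bounds, using auxiliary lemmas that are proved in Appendix A.

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms. For a matrix, $\|\cdot\|_1$ is the largest absolute column sum. Constants depend only on $\alpha,M,M_0$, and $n$ is sufficiently large. The relation $a\lesssim b$ means $a\le Cb$, and $a\lessapprox b$ means $a\le C(\log n)^Cb$. For $u,v\in\mathbb R^N$ we put $\langle u,v\rangle=u^\top v/N$ and $|u|^2=\langle u,u\rangle$.

## 2 Background and problem set-up

We observe $n$ independent vectors with law $\mathcal N(0,\Omega^{-1})$ on $\mathbb R^p$. Fix $\alpha,M>0$ and $M_0\ge2$, and define

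$$\mathcal G_\alpha(\kappa)=\Big\{\Omega\succ0:\ \|\Omega\|\le M_0,\ \ \max_j\sum_{i:|i-j|\ge m}|\omega_{ij}|\le Mm^{-\alpha}\ \ \forall m\ge1,\ \ \max_j(\Omega^{-1})_{jj}\le\kappa\Big\}. \tag{2}$$

Thus $\mathcal R(\kappa)=\inf_{\hat\Omega}\sup_{\mathcal G_\alpha(\kappa)}\mathbb E\|\hat\Omega-\Omega\|^2$. The last condition in (2) is weaker than $\lambda_{\min}(\Omega)\ge1/\kappa$. The Gaussian lower bound of [9] therefore gives, for $p\ge n$ and $\kappa\ge 2$,

$$\mathcal R(\kappa)\gtrsim\min\{1,\ n^{-2\alpha/(2\alpha+1)}+(\log p)/n\}. \tag{3}$$

### 2.1 Estimation procedure

The estimator has a block size $k\le n/8$ and a window radius $\Lambda n$, where $\Lambda\ge1$. It estimates $w^\top\Omega w$ for unit vectors $w$ supported on an interval $I$ of at most $2k$ indices.

**Reduction to regression.** Call a coordinate *near* if it is within distance $n/8$ of $I$, and *far* otherwise. There are at most $n/2$ near coordinates. Rotate them so that one of them, $y$, is the component along $w$, and call the others nuisance variables.

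Put $N=\lfloor n/6\rfloor$. Multiply the data on the left by a $3N\times n$ matrix, depending only on the nuisance columns, whose rows are orthonormal and orthogonal to those columns. This gives $3N$ independent centered Gaussian copies of $y$ and the far coordinates. Their precision matrix is the corresponding principal submatrix of the rotated $\Omega$. After dividing the far coordinates by $\sqrt\kappa$, we have

$$y=x^\top\beta+\sigma\varepsilon,\qquad \sigma^{-2}=w^\top\Omega w,\qquad \beta=-\sigma^2\sqrt\kappa\,\Omega_{\mathrm{far},I}\,w,\qquad \operatorname{Var}(x_j)\le1,$$

where $\varepsilon$ is standard normal and independent of $x$.

Let $J$ be the set of far coordinates within distance $\Lambda n$ of $I$. By (2) and $\|w\|_1\le\sqrt{2k}$,

$$\sigma\ge M_0^{-1/2},\qquad\|\beta\|_1\le R\sigma^2,\qquad\|\beta_{J^c}\|_1\le R'\sigma^2, \tag{4}$$

where $R=C\sqrt{k\kappa}\,n^{-\alpha}$ and $R'=R\Lambda^{-\alpha}$. We discard the covariates at distance more than $n^{1+4/\alpha}$ from $I$, so that at most $q=\lceil2n^{1+4/\alpha}\rceil$ remain. Set

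$$z=10k+32\log p+\log q,\qquad \varrho=R\sqrt{\frac{\log q}N},\qquad s=1+\Big\lceil\frac{N\varrho+z}{\log q}\Big\rceil,\qquad \tau^2=\frac{s\log q}N.$$

Then $\varrho+z/N\le\tau^2\le3(\varrho+z/N)$ and $R/\sqrt s\le\tau$. Define $\varrho',s',\tau'$ in the same way from $R'$.

**Admissible corrections.** Let $X$ be a design matrix with $N$ rows. Let $H$ be a symmetric $N\times N$ matrix, and let $W$ have the shape of $X$ with zero columns in $J$. We call $(H,W)$ *admissible* if, for all $s$-sparse $a,b$,

$$\|H\|\le C_0\sqrt\Lambda,\qquad|N^{-1}\operatorname{tr}H-1|\le C_0\sqrt{\Lambda z/N},\qquad|Wa|\le2|Xa|, \tag{5}$$

$$\big|\langle Xa,HXa\rangle-|Wa|^2\big|\le C_0\sqrt\Lambda\,\tau|Xa|^2, \tag{6}$$

$$|\langle(X-W)a,Wb\rangle|\le C_0\tau|Xa|\,|Wb|. \tag{7}$$

The form $H$ nearly cancels the part of a sparse signal that the window explains, and $W$ represents the remaining part. If the design covariance were known, the weights of Dicker [7] and Verzelen and Gassiat [19] would serve as $H$. Following an idea of Javanmard and Montanari [10], we use the covariance only to prove that suitable weights exist.

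**Algorithm 1.** Split the $3N$ observations into three equal parts $(X_0,y_0)$, $(X_1,y_1)$ and $(X,y)$.

*NoiseLevel$(R,R')$*, with $s$ and $\tau$ computed from its arguments:

1. Let $\hat\beta$ minimize $|y_1-X_1b|$ subject to $\|b\|_1\le R$ and $\|b_{J^c}\|_1\le R'$. Put $r=y-X\hat\beta$.
2. Using $X$ alone, choose an admissible pair $(H,W)$. Return $1$ if there is none.
3. Return $\ \langle r,Hr\rangle-\max_{\|b\|_1\le2R'}\{2\langle r,Wb\rangle-|Wb|^2\}$.

*QuadraticForm$(I,w)$:*

1. Let $\tilde\sigma$ be the least $u\ge M_0^{-1/2}$ such that $\min_{\|b\|_1\le Ru^2}|y_0-X_0b|\le2u$.
2. If $\tau^2\tilde\sigma>c_1$, return $0$. Otherwise put $\bar\sigma=2C_1\tilde\sigma$.
3. Run NoiseLevel$(R\bar\sigma,R'\bar\sigma)$ on the responses divided by $\bar\sigma$. Clip the result to $[(2C_1)^{-2},1]$, call it $\hat v$, and return $1/(\bar\sigma^2\hat v)$.

The constants $C_0,C_1$ and $c_1\le1$ are fixed in the proofs.

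Finally, partition $\{1,\dots,p\}$ into consecutive blocks of length $k$, the last possibly shorter. For each union $I$ of two adjacent blocks, run QuadraticForm on a $1/4$-net of the unit sphere of $\mathbb R^I$ with at most $9^{2k}$ points. Let $\hat\Omega$ be any member of $\mathcal G_\alpha(\kappa)$ that agrees with all these estimates to within $C\mathsf e$, with $\mathsf e$ as in (8). If there is none, take the identity.

### 2.2 Implementation details

The procedure uses $\alpha,M,M_0$ and $\kappa$. The nets and the admissibility conditions have exponential size, so the estimator serves to establish the statistical rate. We do not claim a polynomial-time implementation.

## 3 Rate optimality under the spectral norm

Throughout this section $\rho=\sqrt{kt}$, so that $\varrho\asymp\rho\sqrt{\log n}$.

### 3.1 Upper bound under the spectral norm

**Theorem 3.1.** *Suppose that $p\ge n$, $k+\log p\le cn$ and $\varrho\le c$. Uniformly over $\mathcal G_\alpha(\kappa)$, with probability $1-O(p^{-15})$,*

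$$\|\hat\Omega-\Omega\|\lesssim k^{-\alpha}+\mathsf e,\qquad \mathsf e=\varrho\Lambda^{-\alpha}+\sqrt\Lambda\Big(\sqrt{\frac{k+\log p}n}+\varrho^{3/2}\Big). \tag{8}$$

Variables outside the window cost the Lasso error $\varrho\Lambda^{-\alpha}$. Inside the window, the correction reduces $\varrho$ to $\varrho^{3/2}$ at the price of a factor $\sqrt\Lambda$.

#### 3.1.1 Proof of Theorem 3.1

The next four lemmas concern a regression with at most $q$ Gaussian covariates of variance at most one, with $|J|\lesssim\Lambda N$ and $\tau\le c$. The first is Maurey's sampling argument, used as in Oliveira [15].

**Lemma 3.1.** *(a) For each vector $v$ there is a random $s$-sparse $\bar v$ with $\mathbb E\bar v=v$ such that, for every symmetric $Q$,*

$$\big|\mathbb E\,\bar v^\top Q\bar v-(1-1/s)\,v^\top Qv\big|\le\|v\|_1^2\max_j|Q_{jj}|/s.$$

*(b) Let $Z$ have at most $q$ columns, each with $|Z_j|\le3$, and let $\varepsilon\sim\mathcal N(0,I_N)$ be independent of $Z$. With probability at least $1-e^{-z}$, all $v$ satisfy $|\langle\varepsilon,Zv\rangle|\lesssim\tau(|Zv|+\|v\|_1/\sqrt s)$.*

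**Lemma 3.2.** *With probability at least $1-Ce^{-z}$, an admissible pair exists and*

$$\tfrac12\operatorname{Var}(x^\top a)\le|Xa|^2\le2\operatorname{Var}(x^\top a)\quad\text{for all $s$-sparse }a. \tag{9}$$

**Lemma 3.3.** *Suppose that $\sigma\le1$, $\|\beta\|_1\le R$ and $\|\beta_{J^c}\|_1\le R'\le R$. With probability at least $1-Ce^{-z}$, NoiseLevel estimates $\sigma^2$ with error $\lesssim\varrho'+\sqrt\Lambda(\sqrt{z/N}+\varrho^{3/2})$.*

**Lemma 3.4.** *Under (4), QuadraticForm estimates $\sigma^{-2}$ with the error bound and probability of Lemma 3.3. For arbitrary $\beta$, its output lies in $[0,C/\sigma]$ with probability at least $1-Ce^{-z}$.*

We first account for the discarded covariates. Discarding them can only increase the residual variance. If $\sigma>n$, the second part of Lemma 3.4 therefore shows that both the output and the target are $O(1/n)$.

Suppose instead that $\sigma\le n$. Since $k\le n$ and $t\lesssim1$, the discarded part of $x^\top\beta/\sigma$ has standard deviation at most $C\sigma\sqrt{k\kappa}\,n^{-\alpha-4}\le Cn^{-2}$. Relative to the model in which the discarded coefficients vanish, the likelihood ratio has second moment at most $(1-Cn^{-4})^{-3N/2}\le2$. By Cauchy–Schwarz, the error bound of Lemma 3.4 fails with probability at most $Ce^{-z/2}$.

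A union bound over at most $p\,9^{2k}$ pairs $(I,w)$ shows that $\Omega$ is feasible in the last step with probability $1-O(p^{-15})$. On this event the net gives $\|(\hat\Omega-\Omega)_{II}\|\lesssim\mathsf e$ for every $I$.

The block tridiagonal part of $\hat\Omega-\Omega$ is a signed sum of three block diagonal matrices, formed from the odd pairs, the even pairs and single blocks. Its norm is therefore $O(\mathsf e)$. The remaining part has column sums at most $2Mk^{-\alpha}$. ∎

### 3.2 Lower bound under the spectral norm

Put

$$\nu=\max\Big\{\sqrt{(k+\log p)/n},\ \rho^{3/2}\Big\},\qquad\delta=\sqrt\Lambda\,\nu.$$

**Theorem 3.2.** *There is a constant $C$ with the following property. Let $k,\Lambda\ge1$ and $n\Lambda(\log n)^C\le p\le e^{n/4}$, and suppose that*

$$n^{-\alpha/(2\alpha+1)}\le\delta\le\min\{k^{-\alpha},\ \rho\Lambda^{-\alpha}\}. \tag{10}$$

*Then $\mathcal R(\kappa(\log n)^C)\gtrapprox\delta^2$.*

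Condition (10) implies $\rho\le1$, $k\le n$, $\Lambda\le n$ and $\kappa\ge1$. Rounding $k$ affects only constants, so we treat it as an integer.

**Subparameter space construction:** Let $(y,x)$ be centered Gaussian, where $x=(x^{(1)},x^{(2)})$ has parts of dimensions $\lessapprox n$ and $\lessapprox n\Lambda$. Write its precision matrix as $\begin{pmatrix}\omega&-\beta^\top\\-\beta&K\end{pmatrix}$. For $w\in\{\pm k^{-1/2}\}^k$ and $1\le\bar\omega\lessapprox1$, define

$$\Omega=\begin{pmatrix}\bar\omega I_k+(\omega-\bar\omega)ww^\top&-w\beta^\top/\sqrt\kappa\\-\beta w^\top/\sqrt\kappa&K/\kappa\end{pmatrix}. \tag{11}$$

This is the precision matrix of $(yw+\bar\omega^{-1/2}(I-ww^\top)g,\ \sqrt\kappa\,x)$, where $g$ is an independent standard Gaussian vector. We pad it to dimension $p$ with independent coordinates of variance $1$ or $\kappa$.

**Lemma 3.5.** *Suppose that all coordinates of $(y,x)$ have variance $\lessapprox1$, and that*

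$$|\omega-\bar\omega|\lessapprox\delta,\quad\|\beta^{(1)}\|_1\lessapprox\rho\sqrt n,\quad\|\beta^{(2)}\|_1\lessapprox\delta\sqrt n,\quad\|\beta\|_\infty\lessapprox n^{-1/2},\quad\|K-I\|_1\lessapprox\kappa(n\Lambda)^{-\alpha}.$$

*Then $\Omega/(\log n)^C\in\mathcal G_\alpha(\kappa(\log n)^{2C})$ for some constant $C$.*

#### 3.2.1 Proof of Theorem 3.2

We construct two priors with three properties. Each satisfies the hypotheses of Lemma 3.5 with probability $1-o(1)$. Outside events of probability $o(1)$, their matrices are at distance $\gtrapprox\delta$. The two laws of the data are at total variation distance at most $1/2$.

An estimator whose risk is much smaller than the squared separation would distinguish the priors, so the theorem follows. There is one construction for each term in the definition of $\nu$.

#### 3.2.2 Lower bound by a hidden direction

Suppose that $\nu^2=(k+\log p)/n$. Put

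$$D=\lceil n\Lambda\rceil,\qquad P=\Big\lfloor\frac p{k+D}\Big\rfloor,\qquad U=\frac1{3\sqrt n},\qquad\epsilon=\frac14\sqrt{\frac{k+\log P}D}.$$

Take $P$ disjoint segments. Under the null, all coordinates are independent, and each segment has $k$ coordinates of variance $1$ followed by $D$ of variance $\kappa$.

Under the alternative, choose a segment and $w$ uniformly. Independently let each $b_j$, $j\le D$, equal $\pm U$ with probability $\epsilon/2$ each, and $0$ otherwise. On the chosen segment use (11) with $\bar\omega=1$, $y\sim\mathcal N(0,1)$ and $x=x^{(2)}=by+\mathcal N(0,I_D)$. Then $\omega=1+\|b\|^2$, $\beta=b$ and $K=I$.

With probability $1-o(1)$ we have $\|b\|^2\asymp\sqrt{(k+\log P)D}/n$. Since $k+D\le3n^2$, this quantity is both $\lesssim\delta$ and $\gtrapprox\delta$. Also $\|b\|_1=\|b\|^2/U$. This gives the hypotheses of Lemma 3.5 and the separation.

Condition on the $n\times k$ matrices $Y$ formed by the first $k$ columns of each segment. They have the same law under both priors, and all satisfy $\|Y\|^2\le9n$ except with probability $Pe^{-n/2}$. For independent $w,w'$ put $\zeta=U^2w^\top Y^\top Yw'$. Then $|\zeta|\le1$, and $\sqrt k\,\zeta$ is $1$-subgaussian given $w'$. The likelihood ratio of one segment has second moment

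$$\mathbb E\big(1+\epsilon^2(\cosh\zeta-1)\big)^D\le P^{1/16}\,\mathbb Ee^{k\zeta^2/16}\le P^{1/16}\sqrt{8/7}.$$

The segments are independent under the null. Hence the $\chi^2$ divergence is at most $(P^{1/16}\sqrt{8/7}-1)/P<0.1$. ∎

#### 3.2.3 Lower bound by a hidden sign

Suppose that $\nu=\rho^{3/2}$, so that $\rho^3\ge k/n$. Let $L=\lceil\log^2n\rceil$ and $B=L^{C_*}$ for a large integer $C_*$. Put

$$d=nB,\quad D=\lceil nB\Lambda\rceil,\quad A=\Lambda^{1/4},\quad T=2\rho^{-1/4},\quad U=\frac1{4L\sqrt n},\quad h=\frac{\rho^{3/4}}{B^2},\quad\epsilon_1=\frac\rho{B^2},\quad\epsilon_2=\frac{n\delta}D.$$

In particular, $A^2h^2=\delta/B^4$.

**The chain.** Let $y$ and $f=(f_1,\dots,f_{L-1})$ be independent standard Gaussians. For a sign $\theta$, put $f_0=hy$ and $f_L=\theta hy$. Consider the $L$ *edge forms* $L(f_\ell-f_{\ell-1})$, $1\le\ell\le L$, and the $L-1$ *vertex forms* $f_\ell$, $0<\ell<L$. Denote these forms by $F_a(y,f)$, and let $q_a$ be the coefficient vector of $f$ in $F_a$.

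Let $f^*$ minimize $\sum_aF_a(1,f)^2$. Write $e_\theta$ for the minimum and $m_a=F_a(1,f^*)$. Then

$$\sum_am_aq_a=0,\qquad e_+\le Lh^2,\qquad4Lh^2\le e_-\le2L^2h^2,\qquad|m_a|\le2Lh. \tag{12}$$

The first relation is the normal equation. The upper bounds follow by trying $f=(h,\dots,h)$ and $f=0$. The lower bound follows from Cauchy–Schwarz, since for $\theta=-1$ the $L$ increments sum to $-2h$.

The observed variables are $y$ and

$$x_j=u_jy+\sum_a\zeta_{ja}F_a+z_j=b_jy+V_j^\top(f-yf^*)+z_j, \tag{13}$$

where the $z_j$ are independent standard normals, $b_j=u_j+\sum_a\zeta_{ja}m_a$ and $V_j=\sum_a\zeta_{ja}q_a$. The coefficients are drawn once, independently over $j$. The variables $y,f,z_j$ are drawn afresh for each observation.

**The reference prior.** Choose $\lambda\in(0,1]$ with $(1-\epsilon_1)\lambda^2+\epsilon_1T^2/3=1$.

- Group 1 has $d$ columns for each edge form $a$. Such a column has $\zeta_{ja}=\zeta_j/\sqrt d$ and no loading on the other forms. With probability $1-\epsilon_1$ it is *light*, and $(u_j,\zeta_j)=\pm(0,\lambda)$ with a uniform sign. Otherwise it is *heavy*, and $(u_j,\zeta_j)$ is uniform on the box $[-U,U]\times[-T,T]$.
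- Group 2 has $D$ columns. Their loadings $\zeta_{ja}$, over all forms $a$, are independent $\mathcal N(0,A^2/D)$. Independently, $u_j$ is $0$ with probability $1-\epsilon_2$ and uniform on $[-U,U]$ otherwise.

By (12), $b_j$ and $V_j$ are independent in group 2. The vector $b$ is close to the regression vector $\beta$, but it is too dense for Lemma 3.5. We make it sparse by matching moments, a device familiar from functional estimation [3] and from variance estimation in sparse models [6].

**Lemma 3.6.** *For each $\theta$ there is a* sparse prior*, independent over columns, with the following properties.*

*(a) In group 1, a column is light with probability $1-\epsilon_1$. In that case $(u_j,\zeta_j)=\pm\lambda(-m_a/\sqrt d,\,1)$ with a uniform sign, so that $b_j=0$. The pair $(u_j,\zeta_j)$ always lies in the box, and its moments of degree at most $L$ equal the reference moments.*

*(b) In group 2, $V_j$ has its reference law. The variable $b_j\in[-U,U]$ is independent of $V_j$ and vanishes with probability $1-\epsilon_2$. Its first $L$ moments equal the reference moments.*

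**Lemma 3.7.** *There are deterministic numbers $\omega_\pm$ with $\omega_--\omega_+=(1+A^2)(e_--e_+)$ such that the following holds under the sparse prior with probability $1-o(1)$. We have $|\omega-\omega_\theta|\lessapprox n^{-1/2}$, and the hypotheses of Lemma 3.5 hold with $\bar\omega=\omega_+$.*

**Lemma 3.8.** *Under the reference prior, the laws of the $n$ observations for $\theta=1$ and $\theta=-1$ are at total variation distance $o(1)$.*

**Lemma 3.9.** *For each $\theta$, the laws of the $n$ observations under the sparse and reference priors are at total variation distance $o(1)$.*

Use the two sparse priors in (11), with a fixed $w$ and $\bar\omega=\omega_+$. By Lemmas 3.8 and 3.9, the laws of the data are at distance $o(1)$. On the other hand, $w^\top\Omega w=\omega$, and (12) gives $\omega_--\omega_+\ge3L\delta/B^4$. By (10), this gap exceeds the fluctuations in Lemma 3.7 by a power of $n$. This completes the proof of Theorem 3.2. ∎

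### 3.3 Proof of Theorem 1.1

The risk is at most $4M_0^2$ and increases with $\kappa$. In view of (3), we may assume that $t\le1$ and $\log p\le n/4$. Choose $\Lambda=\max\{1,(\rho/\nu)^{2/(2\alpha+1)}\}$. Then

$$\rho\Lambda^{-\alpha}\le\delta=\max\big\{\nu,\ \rho^{1/(2\alpha+1)}\nu^{2\alpha/(2\alpha+1)}\big\}.$$

The right side increases with $k$ and is at most $1$ at $k=1$. Choose $k\ge1$ so that $\delta=k^{-\alpha}$. Then $\rho\le1$, and both $k$ and $\Lambda$ are at most $n^{1/(2\alpha+1)}$.

Since $\rho\le1$, up to constants $\delta$ is the largest of five quantities:

$$\sqrt{\frac kn},\qquad\sqrt{\frac{\log p}n},\qquad\Big(kt\Big(\frac kn\Big)^{2\alpha}\Big)^{\frac1{4\alpha+2}},\qquad\Big(kt\Big(\frac{\log p}n\Big)^{2\alpha}\Big)^{\frac1{4\alpha+2}},\qquad(kt)^{\frac{3\alpha+1}{4\alpha+2}}.$$

Equating each with $k^{-\alpha}$ and squaring gives the five terms of (1), in order. Thus $\delta^2$ has the order of (1).

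Theorem 3.1 gives $\mathcal R(\kappa)\lessapprox\delta^2$. If its smallness conditions fail, then $\delta\gtrapprox1$ and this bound is trivial.

For the lower bound, first suppose that $\rho<\nu$. Then $\delta^2=k^{-2\alpha}=(k+\log p)/n$, and (3) suffices. Otherwise $\delta=\rho\Lambda^{-\alpha}$, and Theorem 3.2 applies. Running this argument with $\kappa/(\log n)^C$ in place of $\kappa$ changes (1) only by a power of $\log n$. ∎

## 4 Discussion

The theorem also gives information about the smaller class defined by $\lambda_{\min}(\Omega)\ge1/\kappa$. The upper bound applies unchanged. The construction of Section 3.2.2 has $\|\Omega^{-1}\|\lessapprox\kappa$. So does that of Section 3.2.3 when $\Lambda=1$, because then $\|V\|_F,\|b\|\lessapprox1$ with probability $1-o(1)$.

Taking $k^{-\alpha}=\rho^{3/2}$ in the latter construction yields the lower bound (1) with its last exponent replaced by $6\alpha/(4\alpha+3)$. The smaller class therefore has the same consistency threshold, up to logarithms, and the same rate whenever the last term of (1) does not dominate. Its exact exponent in the remaining phase is not determined here.

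We also leave open the exact logarithmic factors, and whether (1) can be attained in polynomial time.

## A Proof of Auxiliary Lemmas

We use two standard Gaussian bounds, each valid with probability at least $1-2e^{-u}$. The singular values of an $N\times m$ standard Gaussian matrix, $m\le N$, lie within $\sqrt m+\sqrt{2u}$ of $\sqrt N$ [8]. For a standard Gaussian vector $g\in\mathbb R^N$ and $u\le N$, we have $|\langle g,Hg\rangle-N^{-1}\operatorname{tr}H|\lesssim\|H\|\sqrt{u/N}$.

### A.1 Proof of Lemma 3.1

(a) Let $\bar v$ be the average of $s$ independent vectors, each equal to $\|v\|_1\operatorname{sign}(v_j)e_j$ with probability $|v_j|/\|v\|_1$. Then

$$\mathbb E\,\bar v^\top Q\bar v=(1-1/s)\,v^\top Qv+s^{-1}\|v\|_1\sum_j|v_j|Q_{jj}.$$

(b) The projection of $\varepsilon$ on the span of $s$ columns has squared norm dominated by $\chi^2_s$. A union bound over $q^s$ supports gives $|\langle\varepsilon,Za\rangle|\lesssim\tau|Za|$ for all $s$-sparse $a$. Apply this to $\bar v$, average, and use (a). ∎

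### A.2 Proof of Lemma 3.2

Take $u=Cs\log q=CN\tau^2\le N$. A failure probability $Ce^{-u}$ survives a union bound over pairs of supports and nets of size $9^s$. The singular value bound then gives (9).

Let $W$ consist of the residuals from the population regression of $x$ on $x_J$. The analogue of (9) holds for $W$, which gives $|Wa|\le2|Xa|$. The matrices $W$ and $X-W$ are independent. After restriction to two supports and whitening, their cross product has norm $O(N\tau)$. This gives (7).

Let $G$ be the whitened $X_J$, an $N\times m$ standard Gaussian matrix with $m\lesssim\Lambda N$. Put

$$H=I-(GG^\top-mI)/N.$$

The singular value bound and the concentration of $\|G\|_F^2\sim\chi^2_{Nm}$ give the rest of (5).

For (6), fix $a$ with $\operatorname{Var}(x^\top a)=1$. Write $Xa=cg+c'g'$, where $c^2+c'^2=1$, $g=Gv$ for a unit vector $v$, and $c'g'=Wa$ with $g'$ standard Gaussian and independent of $G$. By rotation invariance, $\|G^\top g\|^2=\|g\|^2(\|g\|^2+\chi)$ with an independent $\chi\sim\chi^2_{m-1}$. Hence

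$$\langle g,Hg\rangle=|g|^2\,\frac{N+m-\|g\|^2-\chi}N=O(\sqrt\Lambda\,\tau).$$

Conditionally on $G$, both $\langle g,Hg'\rangle$ and $\langle g',(H-I)g'\rangle$ are $O(\sqrt\Lambda\,\tau)$ by (5). These three terms bound the quadratic form in (6) at $a$. A $1/4$-net for each support, together with (9), completes the proof. ∎

### A.3 Proof of Lemma 3.3

Put $\Delta=\beta-\hat\beta$, so that $\|\Delta\|_1/\sqrt s\le2\tau$. Let $\varepsilon_1$ and $\varepsilon$ be the noise vectors of the two samples. The optimality of $\hat\beta$ and Lemma 3.1(b) give

$$|X_1\Delta|^2\le2|\langle\varepsilon_1,X_1\Delta\rangle|\lesssim\tau(|X_1\Delta|+\tau).$$

Thus $|X_1\Delta|\lesssim\tau$. By (9) for both samples and Lemma 3.1(a),

$$\mathbb E|X\bar\Delta|^2\le4\,\mathbb E|X_1\bar\Delta|^2\lesssim\tau^2,$$

where the expectation is over $\bar\Delta$ only. In particular, $|X\Delta|,|W\Delta|\lesssim\tau$.

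Apply (6) to $\bar\Delta$ and to the coordinate vectors, and apply (7) to independent $\bar\Delta$ and $\bar v$. Lemma 3.1(a) gives, for all $v$ with $\|v\|_1\le4R$,

$$\big|\langle X\Delta,HX\Delta\rangle-|W\Delta|^2\big|\lesssim\sqrt\Lambda\,\tau^3,\qquad|\langle(X-W)\Delta,Wv\rangle|\lesssim\tau^2(|Wv|+\tau). \tag{14}$$

We have $r=\sigma\varepsilon+X\Delta$, and $\varepsilon$ is independent of $(X,H,W,\Delta)$. By (5) and (14),

$$\langle r,Hr\rangle=\sigma^2+|W\Delta|^2+O\big(\sqrt\Lambda(\sqrt{z/N}+\tau^3)\big). \tag{15}$$

To evaluate the maximum, put $e=\sigma\varepsilon+(X-W)\Delta$ and $b=\Delta_{J^c}+v$. Then $\|v\|_1\le4R'$, the choice $v=0$ is feasible, and

$$2\langle r,Wb\rangle-|Wb|^2=|W\Delta|^2+2\langle e,W\Delta\rangle+\big(2\langle e,Wv\rangle-|Wv|^2\big).$$

Here $|\langle e,W\Delta\rangle|\lesssim\tau\sqrt{z/N}+\tau^3$. By (14) and Lemma 3.1(b), applied with $s'$ in place of $s$,

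$$|\langle e,Wv\rangle|\lesssim(\tau'+\tau^2)|Wv|+\tau'^2+\tau^3.$$

The maximum of the last bracket therefore lies in $[0,C(\tau'^2+\tau^3)]$. Subtracting from (15) cancels $|W\Delta|^2$ and leaves the stated error. ∎

### A.4 Proof of Lemma 3.4

Let $\varepsilon_0$ be the noise of the pilot sample, and let $\Pi$ project orthogonally to $X_0\beta$. With the required probability, $|\varepsilon_0|\le2$, $|\Pi\varepsilon_0|^2\ge1/2$, and Lemma 3.1(b) holds for $Z=\Pi X_0$.

Let $b$ attain the minimum that defines $\tilde\sigma$. Then $\sigma\Pi\varepsilon_0=\Pi(y_0-X_0b)+\Pi X_0b$, so $|\Pi X_0b|\le2\sigma+2\tilde\sigma$. Taking the inner product with $\varepsilon_0$ gives

$$\sigma/2\le4\tilde\sigma+C\tau(2\sigma+2\tilde\sigma+\tau\tilde\sigma^2).$$

For small $\tau$ this yields $\sigma\le C_1(\tilde\sigma+\tau^2\tilde\sigma^2)$, which defines $C_1\ge1$. No assumption on $\beta$ has been used. The output is at most $\tilde\sigma^{-2}$, and $\tilde\sigma\ge M_0^{-1/2}$, so the second claim follows.

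Under (4), the value $u=\sigma$ is feasible, and so $\tilde\sigma\le\sigma$. If the procedure returns $0$, its error is $\sigma^{-2}\le\tau^4/c_1^2$, which is within the stated bound.

Otherwise $\sigma\le\bar\sigma\le2C_1\sigma$ and $\varrho\bar\sigma\le2C_1c_1$. For small $c_1$, Lemma 3.3 applies to the rescaled regression. The final error is at most a constant times

$$\bar\sigma^{-2}\big(\varrho'\bar\sigma+\sqrt\Lambda(\sqrt{z/N}+(\varrho\bar\sigma)^{3/2})\big).$$

This expression decreases in $\bar\sigma$, and $\bar\sigma\ge M_0^{-1/2}$. ∎

### A.5 Proof of Lemma 3.5

A set of entries in one column, lying within distance $\lessapprox m$ of the diagonal and having total absolute value $\lessapprox m^{-\alpha}$, satisfies the tail condition up to logarithms. We check this for each part of (11), using $\sqrt{k\kappa}=\rho n^{\alpha+1/2}$ and $\delta/\rho\le\Lambda^{-\alpha}$.

In each of the first $k$ columns, the three off-diagonal parts have masses at most

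$$|\omega-\bar\omega|\lessapprox k^{-\alpha},\qquad\frac{\|\beta^{(1)}\|_1}{\sqrt{k\kappa}}\lessapprox n^{-\alpha},\qquad\frac{\|\beta^{(2)}\|_1}{\sqrt{k\kappa}}\lessapprox(n\Lambda)^{-\alpha}.$$

Since $k/n\le\delta$, every other column has off-diagonal mass at most

$$\sqrt{k/\kappa}\,\|\beta\|_\infty+\|K-I\|_1/\kappa\lessapprox\frac{k/n}{\rho}\,n^{-\alpha}+(n\Lambda)^{-\alpha}\lesssim(n\Lambda)^{-\alpha}.$$

Hence $\|\Omega\|\le\|\Omega\|_1\lessapprox1$. All variances are $\lessapprox\kappa$. Dividing $\Omega$ by a large power of $\log n$ gives the claim. ∎

### A.6 Proof of Lemma 3.6

Here and in Sections A.8 and A.9, the powers of $\log n$ hidden in $\lessapprox$ do not depend on $C_*$. Any quantity that is $\lessapprox B^{-1/2}$ can therefore be made smaller than a given negative power of $L$.

Let $\pi$ be the reference law to be matched, $\pi_0$ the desired atomic law, and $\mu$ the uniform law on the relevant interval or box. Let $\epsilon$ be $\epsilon_1$ or $\epsilon_2$, according to the group. Let $\Phi$ range over the products of Legendre polynomials, orthonormal for $\mu$, of degree at most $L$ in each variable. Define

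$$\pi'=(1-\epsilon)\pi_0+\Big(\epsilon+\sum_\Phi c_\Phi\Phi\Big)\mu,\qquad c_\Phi=\int\Phi\,d\big(\pi-(1-\epsilon)\pi_0-\epsilon\mu\big).$$

Then $\pi'$ and $\pi$ integrate every $\Phi$ equally, including the constant.

The orthonormal Legendre polynomials on $[-1,1]$ satisfy $\|P_m^{(i)}\|_\infty\le\sqrt{2L+1}\,L^{2i}$ for $m\le L$, by Markov's inequality for polynomials. So $\pi'$ is a probability measure once we show that $|c_\Phi|\lessapprox\epsilon/\sqrt B$.

In group 1, put $\xi=-\lambda m_a/(U\sqrt d)$, so that $|\xi|\lessapprox h/\sqrt B$ and in particular $|\xi|\le1$. For $\Phi=P_m(u/U)P_{m'}(\zeta/T)$, symmetry gives $c_\Phi=0$ when $m+m'$ is odd. Otherwise

$$c_\Phi=(1-\epsilon_1)\big(P_m(0)-P_m(\xi)\big)P_{m'}(\lambda/T).$$

This is $\lessapprox\xi^2$ in absolute value when both degrees are even, and $\lessapprox|\xi|/T$ when both are odd. Both bounds are $\lessapprox\rho/B^{5/2}=\epsilon_1/\sqrt B$.

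In group 2, the reference variable $b_j/U$ equals $u_j/U$ plus an independent centered Gaussian of variance $v=A^2e_\theta/(DU^2)\lessapprox\epsilon_2/B^4$. Take $\pi_0$ to be the point mass at $0$. Taylor expansion about $u_j/U$ gives

$$|c_\Phi|\le\sqrt{2L+1}\sum_{i\ge1}\frac{(L^4v/2)^i}{i!}\lessapprox\epsilon_2/B^4.\qquad∎$$

### A.7 Proof of Lemma 3.7

Let $V$ have rows $V_j^\top$, and put $S=I+VV^\top$ and $\xi=f^*+V^\top b$. By (13), the law of $x$ given $y$ is $\mathcal N(\gamma y,S)$ with $\gamma=b-Vf^*=Sb-V\xi$. Thus $K=S^{-1}$, $\beta=S^{-1}\gamma$ and $\omega=1+\gamma^\top S^{-1}\gamma$. Writing $Q=(I+V^\top V)^{-1}$, we obtain

$$K=I-VQV^\top,\qquad\beta=b-VQ\xi,\qquad\omega=1+\|b\|^2+\|f^*\|^2-\xi^\top Q\xi. \tag{16}$$

Second moments may be computed under the reference prior, where $\mathbb E\zeta_j^2=1$ and $\mathbb Eu_j\zeta_j=0$. The vertex forms contribute $f^*$ to $\sum_am_aq_a$, and $\|f^*\|^2$ to $e_\theta$. Hence $\mathbb E\xi=\sum_am_aq_a=0$, and

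$$\omega_\theta:=1+\mathbb E\|b\|^2+\|f^*\|^2=1+\sum_j\mathbb E_{\rm ref}\,u_j^2+(1+A^2)e_\theta.$$

The sum over $j$ does not depend on $\theta$.

Under the sparse prior, $|b_j|\le U+2LhT/\sqrt d\le2U$. Also $\mathbb E\|b\|^2\lesssim1$ and $\mathbb E\|V\|_F^2\lessapprox A^2$. Independence of the columns gives $\operatorname{Var}\|b\|^2\lesssim1/n$ and $\mathbb E\|\xi\|^2\lessapprox A^2/n$.

With probability $1-o(1)$, the following also hold.

- The two groups contain $\lessapprox n\rho$ and $\lesssim n\delta$ nonzero $b_j$, respectively.
- Every row satisfies $\|V_j\|\lessapprox T/\sqrt n$.
- The least singular value of $V$ is at least $A/2$. Indeed, group 2 supplies $D$ Gaussian rows with covariance at least $A^2I/D$.

Thus $\|Q\|\le4/A^2$ and $\|VQ\|\le2/A$. By (16), $|\omega-\omega_\theta|\lessapprox n^{-1/2}$ and $\|\beta-b\|\lessapprox n^{-1/2}$. Consequently

$$\|\beta-b\|_1\lessapprox\sqrt\Lambda\le\delta\sqrt n\le\rho\sqrt n,$$

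which gives the three conditions on $\beta$. The condition on $\omega$ follows from (12), and the variances $1+\|V_j\|^2+\gamma_j^2$ are bounded.

Finally, $\|K-I\|_1\lessapprox\sqrt{n\Lambda}\cdot A^{-1}\cdot T/\sqrt n=TA$. Condition (10) gives $\Lambda^{\alpha+1/2}\le\rho^{-1/2}$, so $TA\Lambda^\alpha\le2/\rho$. Since $\rho^3\ge k/n$, we also have $\kappa=\rho^2n^{2\alpha+1}/k\ge n^{2\alpha}/\rho$. Therefore $TA\le2\kappa(n\Lambda)^{-\alpha}$. ∎

### A.8 Proof of Lemma 3.8

We adapt the information percolation method of Polyanskiy and Wu [16] and of Abbe and Boix-Adserà [1].

From now on $y$, $f_\ell$ and $F_a$ denote vectors in $\mathbb R^n$, with one entry per observation, and $\phi$ is the standard Gaussian density. Condition on all entries of $y$ and $f$ lying in $[-L,L]$. This changes every law by $o(1)$ and preserves independence and symmetry. The entries of each $F_a$ are then bounded by $\bar F=2L^2$.

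**Probes.** Reveal all the $u_j$, and in group 1 reveal the heavy indicators and all $|\zeta_j|$. Subtract $u_jy$ from each column. Split each column of group 2 into $2L-1$ summands $\zeta_{ja}F_a+\mathcal N(0,I/(2L-1))$, and reveal these as well.

After rescaling, the data consist of $y$ and a family of *probes*

$$s_cF_{a(c)}+\mathcal N(0,I_n),$$

with independent symmetric weights $s_c$ of variance $v_c$. Each weight is Gaussian or equals $\pm\sqrt{v_c}$. A probe is heavy if it comes from a heavy column, and light otherwise.

Except with probability $e^{-\epsilon_1Ld/3}$, there are at most $2\epsilon_1Ld$ heavy probes. Each has $v_c\le T^2/d$. Since $\epsilon_1T^4=16/B^2$ and $nA^4/D\le1/B$,

$$\max_{\rm light}nv_c\lessapprox\frac1B,\qquad n\sum_{\rm all}v_c^2\lessapprox\frac1B,\qquad\sum_{\rm heavy}v_c\lessapprox\frac1{BT^2}. \tag{17}$$

**Light probes.** Let $P,Q$ be two laws for the input $F\in[-\bar F,\bar F]^n$, and let $P',Q'$ be the densities of the probe. The symmetry of $s_c$ gives $Q'/\phi\ge\mathbb Ee^{-s_c^2n\bar F^2/2}\ge1/2$. We use the identity

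$$\int\frac{\phi(x-\mu)\,\phi(x-\mu')}{\phi(x)}\,dx=e^{\mu^\top\mu'}. \tag{18}$$

It gives

$$\mathrm{KL}(P'\|Q')\le2\int\frac{(P'-Q')^2}\phi=2\sum_{m=2,4,\dots}\frac{(\mathbb Es_c^m)^2}{m!}\sum_{i_1,\dots,i_m}\big((\mathbb E_P-\mathbb E_Q)F_{i_1}\cdots F_{i_m}\big)^2.$$

Here $(\mathbb Es_c^m)^2\le m!\,v_c^m$. By Pinsker's inequality, each inner square is at most $2\bar F^{2m}$ times the divergence between the two laws of the product.

Consider the following substitute channel. For each even $m\ge2$, with probability $4(nv_c\bar F^2)^m$ it draws $m$ independent uniform indices. It reveals them, together with the corresponding entries of $F$ multiplied by one hidden uniform sign. With the remaining probability it reveals nothing. Since $m$ is even, its output determines the product of the entries. Its output divergence is therefore at least $\mathrm{KL}(P'\|Q')$, for all $P,Q$.

**Heavy probes.** We treat their entries separately. The input $s_cF_{a,i}$ lies in $[-r,r]$, where $r=\bar F\sqrt{v_c}\le1$. For two laws $P,Q$ on this interval, write $P-Q$ as $\mathrm{TV}(P,Q)$ times a difference of probability measures. Convexity, (18) and Pinsker's inequality give

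$$\mathrm{KL}(P'\|Q')\le\mathrm{TV}(P,Q)^2\sup_{\mu,\mu',\mu''\in[-r,r]}\int\frac{(\phi(x-\mu)-\phi(x-\mu'))^2}{\phi(x-\mu'')}\,dx\le Cr^2\,\mathrm{KL}(P\|Q).$$

So each entry is dominated by the channel that reveals its input with probability $Cr^2$.

**Percolation.** Give $\theta$ the uniform law, and replace the channels one at a time. The mutual information with $\theta$ cannot decrease. Indeed, the information in one output, given all the others, is an average of divergences of the kind just compared.

In the resulting experiment, probe $c$ reveals an independent random set $S_c\subset\{1,\dots,n\}$ and the values $(\sigma_cF_{a(c),i})_{i\in S_c}$, where $\sigma_c$ is a hidden uniform sign. For each $i$, symmetry and (17) give

$$\sum_c\sum_{i'}\mathbb P(i,i'\in S_c)=\frac1n\sum_c\mathbb E|S_c|^2\lessapprox n\sum_{\rm all}v_c^2+\sum_{\rm heavy}v_c\lessapprox\frac1B.$$

For large $C_*$ this sum is at most $1/e$.

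Form a graph whose vertices are the probes and the pairs $(\ell,i)$, $0\le\ell\le L$. Join $c$ to $(\ell,i)$ if $i\in S_c$ and $f_\ell$ occurs in $F_{a(c)}$. A path from level $0$ to level $L$ supplies distinct probes $c_1,\dots,c_L$ and indices $i_0,\dots,i_L$ with $i_{m-1},i_m\in S_{c_m}$. Such a path therefore exists with probability at most $ne^{-L}$.

Suppose that there is no such path. Replace $\theta$ by $-\theta$, and change the signs of all $\sigma_c$ and all interior $f_{\ell,i}$ in the components that meet level $L$. This map preserves the prior, $y$ and every revealed value. The observations then carry no information about $\theta$. The mutual information is thus $o(1)$, and Pinsker's inequality finishes the proof. ∎

### A.9 Proof of Lemma 3.9

Keep the truncation of Section A.8. We change the columns from the sparse law to the reference law one at a time, starting with group 2. There are $O(n^3)$ columns, so it suffices that each change costs less than every negative power of $n$.

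**Group 2.** Condition on $y$, $f$ and $V_j$. After a known shift, column $j$ is $b_jy+\mathcal N(0,I_n)$. Under either prior, $b_j\|y\|$ is a variable bounded by $1/4$ plus a possibly degenerate centered Gaussian of standard deviation at most $1/4$. Its $m$th moment is at most $(\sqrt m/2)^m$ in absolute value.

The first $L$ moments agree. By (18) and Cauchy–Schwarz, the squared total variation distance is at most

$$\sum_{m>L}\frac{(m/4)^m}{m!}\lesssim(e/4)^L.$$

**Group 1.** Fix the column $j$ to be changed. Let $\mathcal O$ consist of $y$ and all the other columns, together with the following information about those columns: the $u$'s and summands in group 2, the heavy indicators in group 1, and the pairs $(u,\zeta)$ of the heavy columns. The law of $\mathcal O$ is the same before and after the change.

Condition on $y$ and the revealed coefficients. We may assume that (17) holds. The rest of $\mathcal O$ is a family of probes $s_cG_c+\mathcal N(0,I_n)$, where each $G_c$ is some $F_a$ or $F_a-m_ay$, and $s_c$ is now known for the heavy probes.

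We first show that two posterior draws of the factors are nearly orthogonal. For two arrays $f,f'$, put

$$\Gamma=\max_{0<\ell,\ell'<L}\big\{|f_\ell^\top f'_{\ell'}|,\ |f_\ell^\top y|,\ |f_\ell'^\top y|\big\},\qquad E=\{\Gamma\ge n/T^2\}.$$

Let $\mathcal L_f$ be the likelihood of the probes relative to pure noise, and write $\mathbb E_0$ for expectation under pure noise. On $E$ we have $|G_c^\top G_c'|\lessapprox\Gamma+nh^2\lesssim\Gamma$.

For independent standard Gaussian or Rademacher variables $g,g'$, we have $\mathbb Ee^{xgg'}\le e^{x^2}$ when $|x|\le1/2$. Thus, on $E$, relations (17) and (18) give

$$\log\mathbb E_0\mathcal L_f\mathcal L_{f'}\le\sum_{\rm light}v_c^2(G_c^\top G'_c)^2+\sum_{\rm heavy}v_c|G_c^\top G_c'|\lessapprox\frac{\Gamma^2}{nB}+\frac\Gamma{BT^2}\le\frac{2\Gamma^2}{nB}.$$

For large $C_*$, the left side is at most $\Gamma^2/(8nL^4)$.

For independent prior draws $f,f'$, the variable $\Gamma$ is the largest absolute value of at most $3L^2$ subgaussian variables with variance proxy $nL^4$. Hence $\mathbb Ee^{\Gamma^2/(4nL^4)}\le5L^2$, and

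$$\mathcal M:=\mathbb E_{f,f'}\big[\mathbf 1_E\,\mathbb E_0\mathcal L_f\mathcal L_{f'}\big]\le5L^2\exp\Big(-\frac n{8T^4L^4}\Big).$$

We pass to the posterior by the planting argument (compare [2]). The density $Z=\mathbb E_f\mathcal L_f$ satisfies $\mathbb P(Z<\sqrt{\mathcal M})\le\sqrt{\mathcal M}$ under the true law. For two independent posterior draws, it follows that

$$\mathbb P(E)\le\sqrt{\mathcal M}+\mathbb E_0\Big[\mathbf 1_{\{Z\ge\sqrt{\mathcal M}\}}Z^{-1}\,\mathbb E_{f,f'}\mathbf 1_E\mathcal L_f\mathcal L_{f'}\Big]\le2\sqrt{\mathcal M}.$$

Now let $\pi,\pi'$ be the two laws of $(u_j,\zeta_j)$, and let $a$ be the edge form of column $j$. By (18), the squared total variation distance between the two laws of this column given $\mathcal O$ is at most

$$\mathbb E_{f,f'\mid\mathcal O}\iint e^\Theta\,d(\pi-\pi')^{\otimes2},\qquad\Theta=\Big(uy+\frac{\zeta F_a}{\sqrt d}\Big)^\top\Big(u'y+\frac{\zeta'F_a'}{\sqrt d}\Big).$$

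By moment matching, $\Theta^m$ integrates to zero for $m\le L$. Off $E$,

$$|\Theta|-U^2\|y\|^2\lessapprox\frac{UT(n/T^2+nh)}{\sqrt d}+\frac nd\lessapprox B^{-1/2}.$$

Since $U^2\|y\|^2\le1/16$, we have $|\Theta|\le1$ there, and the double integral is at most $4/L!$. On $E$ we use the crude bound $|\Theta|\le L^CT^2$.

The mean squared total variation distance is therefore at most

$$\frac4{L!}+8\,e^{L^CT^2}\sqrt{\mathcal M}.$$

Finally, $n/T^6=n\rho^{3/2}/64\ge\sqrt n/64$. The exponent in $\mathcal M$ thus dominates $L^CT^2$, and both terms are smaller than every negative power of $n$. ∎
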